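# Multiplicative Forward Regression: Sparse Non-Additive Regression on Every Design under Random Main Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computational cost of sparse nonparametric regression when the mean function is not additive and the design is arbitrary. We work in a smoothed model. An arbitrary function of $r$ out of $p$ variables, with mixed Hölder smoothness $\alpha$ and interactions of all orders, is perturbed by a small random additive function of the same variables and the same smoothness. For this model we propose an algorithm called multiplicative forward regression. Suppose that $p$ is polynomial in the sample size $n$, that $r=(\log n)^{o(1)}$, that the noise is Gaussian, and that $r$, $\alpha$ and the noise variance are known. Then the algorithm attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$ up to a factor $n^{o(1)}$, on every design chosen independently of the perturbation. It uses $O(pn^4\log n)$ operations, whereas exhaustive search visits about $p^r$ models. We also give consequences for isotropic classes, out-of-sample prediction and, under bounded bivariate densities, variable screening.

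## 1 Introduction

A smooth function of $r$ unknown variables among $p$ can be estimated almost as well as if the variables were known [8, 23]. The estimators behind this fact search or average over all subsets of size $r$. There are two main ways to avoid the search: *restricting the model* and *restricting the design*.

The usual restriction on the model is additivity. Convex methods then achieve fast rates under compatibility or independence conditions [17, 19]. Liu and Chen [16] propose two greedy methods. For additive forward regression (AFR) they state the rate $\sqrt{\log n/n}$ with no condition on the design, following [3], and they expect the minimax rate $n^{-4/5}$ under eigenvalue conditions. Their generalized forward regression (GFR) drops additivity and performs well in experiments, but has no guarantee.

Guarantees for efficient non-additive methods rely on the design. The rodeo [13] needs a regular density and very small $p$. Hierarchical kernel learning [2] needs incoherence-type conditions. Results for neural networks [1] and reweighted kernel machines [24] concern uniform Boolean or Gaussian covariates. Smoothed analyses of junta learning perturb a product distribution [12] or a Markov random field [5]. For arbitrary designs, the closest result we know is due to Chandrasekaran, Meka and Stavropoulos [6]. They treat linear models with a uniformly random support and obtain a rate of order $n^{-1/2}$.

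Some departure from the worst case appears necessary, because sparse nonparametric regression contains the sparse parity problem. In the spirit of smoothed analysis [21], we leave the design, the support and all interactions arbitrary, and perturb only the main effects. This does not reduce the task to marginal screening. Main effects can cancel one another, irrelevant variables can predict the response better than any relevant one, and the support need not be identifiable.

We propose *multiplicative forward regression* (MFR). Our contributions, all for this smoothed model with polynomial $p$, fixed or slowly growing $r$, and Gaussian noise of known variance, are the following.

(i) On every design, MFR attains the minimax exponent for mixed Hölder classes in time linear in $p$. For second-order mixed smoothness the rate is $n^{-4/5+o(1)}$, with interactions of all orders.

(ii) For isotropic smoothness $\beta$ it attains $n^{-2\beta/(2\beta+r)+o(1)}$, provided the perturbation has the lower smoothness $\beta/r$. If instead all terms of order at most $d$ are perturbed by $\beta$-smooth functions and $r$ is fixed, it attains a fraction $1-2\beta/d$ of this exponent in time proportional to $p^d$.

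(iii) For fixed $r$ and random designs, the rate in (i) also holds out of sample. If the bivariate densities are bounded above, MFR finds $n^{o(1)}$ variables that include all relevant ones.

To our knowledge, these are the first minimax exponents for non-additive sparse regression on arbitrary designs from an algorithm whose running time exponent does not grow with $r$.

Section 2 sets up the problem. Section 3 presents the forward pass and Section 4 the full algorithm. Section 5 contains the main theorems and their proofs, Section 6 treats random designs, and Section 7 concludes.

## 2 Sparse Nonparametric Learning with Random Main Effects

We observe
$$Y^i=m(X^i)+\epsilon^i,\qquad \epsilon^i\sim N(0,1)\ \text{independent},\qquad i=1,\dots,n. \tag{1}$$
The noise variance is known and has been scaled to one. Until Section 6, the points $X^i\in[0,1]^p$ are fixed and arbitrary. We write $f=(m(X^i))_{i\le n}$ and measure an estimate by $\mathrm{MSE}(\hat f)=\|\hat f-f\|^2/n$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The letters $c,C$ denote constants that may change from line to line.

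Trigonometric polynomials have period 2, with basis $e_\omega(x)=\exp(\sqrt{-1}\,\pi\,\omega\cdot x)$. We use two classes of functions on $[0,1]^r$:
$$\text{(Mixed)}\qquad \mathcal H^\alpha_{\rm mix}(L)=\Big\{\textstyle\sum_{\mathbf s\in\mathbf N_0^r}h_{\mathbf s}:\ \|h_{\mathbf s}\|_\infty\le L2^{-\alpha(s_1+\dots+s_r)}\Big\},$$
$$\text{(Isotropic)}\qquad \mathcal H^\beta_{\rm iso}(L)=\Big\{\textstyle\sum_{s\ge0}h_s:\ \|h_s\|_\infty\le L2^{-\beta s}\Big\}.$$
Here $h_{\mathbf s}$ is a real trigonometric polynomial of degree at most $2^{s_j}$ in $x_j$, and $h_s$ has degree at most $2^s$ in every variable. Suprema are over $\mathbf R^r$. These are the standard Hölder–Nikol'skii balls [9].

Up to constants, $\mathcal H^2_{\rm mix}$ contains the functions whose derivatives of order at most two in each variable are bounded. It is the Hölder analogue of the tensor product ANOVA model [14]. Taking $\mathbf s=(s,\dots,s)$ shows that
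$$\mathcal H^\beta_{\rm iso}(L)\subset\mathcal H^{\beta/r}_{\rm mix}(L). \tag{2}$$

Define a Matérn-type kernel in $d$ variables by
$$\kappa_{\alpha,d}(x,x')=\sum_{\omega\in\mathbf Z^d}a_\omega e_\omega(x-x'),\qquad a_\omega\propto\frac{(1+\|\omega\|_\infty)^{-2\alpha-d}}{\log^2(e+\|\omega\|_\infty)},\qquad\sum_\omega a_\omega=1 .$$
Our model is
$$\text{(Smoothed)}\qquad m(x)=m_0(x_S)+\tau\sum_{j\in S}g_j(x_j),\qquad |S|=r. \tag{3}$$
The design, the set $S$ and the function $m_0$ are chosen first. The $g_j$ are then drawn as independent centered Gaussian processes with covariance $\kappa_{\alpha,1}$, independently of the noise. They are not observed.

The perturbation stays in the class. If $g$ has covariance $\kappa_{\alpha,d}$, then
$$\mathbf P\big(g\notin\mathcal H^\alpha_{\rm iso}(z)\big)\le Ce^{-cz^2}. \tag{4}$$
Indeed, the $s$th dyadic frequency block of $g$ has pointwise variance at most $C2^{-2\alpha s}(1+s)^{-2}$. By Bernstein's inequality for trigonometric polynomials, its supremum is at most twice its maximum over a grid of $C2^{sd}$ points. It therefore exceeds $z2^{-\alpha s}$ with probability at most $C2^{sd}e^{-cz^2(1+s)^2}$. Summing over $s$ gives (4).

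The algorithm sees the design only through the kernel matrices $\Sigma_j=(\kappa_{\alpha,1}(X^i_j,X^{i'}_j))_{i,i'}$. We write $\circ$ for the entrywise product, and $\Sigma_S$ for the entrywise product of the $\Sigma_j$ over $j\in S$. We write $P_W$ for the orthogonal projection onto $W$, and $P^\perp=I-P$. Throughout,
$$\ell=\log n,\qquad q=\lceil\ell\rceil,\qquad R=\exp(\ell^{0.5}),\qquad H=\exp(\ell^{0.9}).$$

## 3 The Forward Pass

AFR and GFR grow a set of variables. The forward pass grows a subspace $W$ that should nearly contain every smooth function of each single relevant variable.

The pass looks at the response through independent noisy copies. Let $\xi_1,\dots,\xi_q$ be independent $N(0,I)$ vectors with average $\bar\xi$. A covariance calculation shows that, given $f$, the vectors $Y+\sqrt q(\xi_u-\bar\xi)$ are independent $N(f,qI)$. This is Gaussian data splitting as in [18]. For $\sigma^2\ge q$, a *view of variance $\sigma^2$* is an unused copy plus independent $N(0,(\sigma^2-q)I)$ noise.

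A pass works on a set $E$ of at most $N$ observations, and all vectors and matrices are restricted to $E$. For the current subspace $W\subset\mathbf R^E$, put
$$Q_j=P_W^\perp\Sigma_jP_W^\perp,\qquad D_j=\begin{cases}Q_j^q/\operatorname{tr}Q_j^q&\text{if }\|Q_j\|>1,\\0&\text{otherwise.}\end{cases}$$
The matrix $D_j$ concentrates on the directions of variable $j$ that $W$ explains worst. It is recomputed whenever $W$ changes.

The pass also receives subspaces $B(\lambda)$, $1/N\le\lambda\le1$, which represent the current model for the whole function. We call this family
$$\begin{aligned}&(A,b)\text{-small}&&\text{if }\ \dim B(\lambda)\le A\lambda^{-b}\ \text{ for all }\lambda,\\ &(A,b)\text{-accurate}&&\text{if }\ \|P^\perp_{B(\lambda)}f\|^2\le AN\lambda^{1-b}\ \text{ for all }\lambda.\end{aligned}$$
Let $T=\lfloor\log N/\log R\rfloor$, $\lambda_t=R^{-t}$ and $\sigma_t^2=qN\lambda_t$. The pass is described in Figure 1. Each value of $t$ is called a *round*.

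---

**Input:** $E$, $N$, the family $B$, and numbers $A,b$

Let $W=\{0\}$ and $w_1=\dots=w_p=1$.

**for** $t=1,\dots,T$:

1. Replace $W$ by $W+B(\lambda_t)$.
2. While $\bar D=\sum_jw_jD_j/\sum_jw_j$ has norm above $\lambda_t^b/(HA)$, add a top eigenvector of $\bar D$ to $W$.
3. Let $P_t=P_W$, and draw a view $V$ of variance $\sigma_t^2$.
4. *Promote* each $j$ with $V^TD_jV>4\ell^2\sigma_t^2$, that is, multiply $w_j$ by $H$.

**Output:** the nested projections $P_1,\dots,P_T$

---

Figure 1: THE FORWARD PASS

Step 2 ensures that the residual can be correlated with only a small fraction of the total weight. A poorly explained relevant variable is promoted because its main effect is random. This cannot happen often, since its weight would soon exceed the total.

The weight argument comes from Littlestone [15] and Clarkson [7], and Step 2 is related to Forster's isotropic position [11]. The added noise keeps the main effects random given the algorithm's earlier choices, an idea from adaptive data analysis [10].

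## 4 Multiplicative Forward Regression

Interactions create a circular difficulty. To see a small unexplained main effect we must first remove the interactions, and to model the interactions we must already know the univariate function spaces.

MFR alternates between the two tasks. The output of a pass defines a kernel matrix $K$ that dominates each relevant $\Sigma_j$, up to a small factor and a ridge term. The entrywise power $K^{\circ r}$ then dominates $\Sigma_S$ in the same sense, so its leading eigenvectors model all the interactions. The key fact is that this power preserves the exponent of eigenvalue decay. Each alternation therefore improves the exponent.

Given a target exponent $\theta\in(0,1]$, set
$$J=\Big\lfloor\frac{\log\ell}{20\log(10r)}\Big\rfloor,\qquad A_k=H^{2(10r)^k},\qquad b_k=\frac1{1+\theta+\dots+\theta^k}.$$
Then $A_J\le\exp(2\ell^{0.95})$, and
$$b_{k+1}=\frac{b_k}{b_k+\theta},\qquad 0\le b_k-(1-\theta)=\theta^{k+1}b_k\le\frac1{k+1}. \tag{5}$$

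Entrywise powers are harmful at observations of high leverage. These observations are postponed to a later *stage*. The algorithm is described in Figure 2.

---

**Input:** $Y$, $\Sigma_1,\dots,\Sigma_p$, $r$ and $\theta$

**while** some observation has no fitted value, run a stage:

1. Let $E$ be the set of such observations, $N=|E|$, and $B(\lambda)=\{0\}$. The value of $N$ stays fixed during the stage.
2. **for** $k=0,\dots,J-1$:
   - Run the forward pass with $(E,N,B,A_k,b_k)$.
   - Remove from $E$ each $i$ with $(P_t)_{ii}>H^4A_k\lambda_t^{-b_k}/N$ for some $t$.
   - Let $K=N\sum_{t=1}^T\lambda_tP_t$, restricted to the new $E$.
   - Let $B(\lambda)$ be the span of the eigenvectors of $K^{\circ r}$ with eigenvalue above $N\lambda^{1/(b_k+\theta)}$.
3. On $E$, let $\hat f$ be the projection onto $B(1/N)$ of a view of variance $q$.

**Output:** the fitted values $\hat f$

---

Figure 2: THE MULTIPLICATIVE FORWARD REGRESSION ALGORITHM

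We count operations in real arithmetic. A kernel evaluation or a Gaussian draw costs $O(1)$, and an eigendecomposition costs $O(n^3)$.

## 5 Theoretical Properties

Our main result says that MFR attains the minimax exponent in the smoothed model, whatever the design.

**Theorem 1.** *Fix $\alpha,L,\xi>0$. Assume (1) and (3) with $m_0\in\mathcal H^\alpha_{\rm mix}(L)$, $p\le n^\xi$, $r=(\log n)^{o(1)}$ and $(\log n)^{-\xi}\le\tau\le1$. Then MFR with $\theta=2\alpha/(2\alpha+1)$ uses $O(pn^4\log n)$ operations, and with probability $1-o(1)$,*
$$\mathrm{MSE}(\hat f)\le n^{-\frac{2\alpha}{2\alpha+1}+o(1)}.$$
*The probability is over the perturbation, the noise and the algorithm. Both $o(1)$ terms are uniform over the design, $S$ and $m_0$.*

The exponent cannot be improved. A statistician who is told $S$ and the $g_j$ must still estimate $m_0$, and the classical lower bound [22] applies already to functions of one variable.

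Some assumption such as $\tau>0$ is also needed, as far as is known. The class $\mathcal H^\alpha_{\rm mix}(1)$ contains $\prod_{j\in S}\cos\pi x_j$, which is a parity on $\{0,1\}^p$. Learning it has statistical query complexity $p^{\Omega(r)}$ [4].

Theorem 1 follows from a statement about arbitrary kernel matrices. Call $f\in\mathbf R^n$ *$\theta$-regular* if for every $\lambda\in[1/n,1]$ there is $v\in\mathbf R^n$ with
$$vv^T\preceq H\lambda^{\theta-1}\Sigma_S,\qquad\|f-v\|_\infty^2\le H\lambda^\theta. \tag{6}$$
The first inequality bounds the squared norm of $v$ in the reproducing kernel space of $\Sigma_S$.

**Theorem 2.** *Let $\Sigma_1,\dots,\Sigma_p$ be any positive semidefinite $n\times n$ matrices with diagonal entries at most one. Let $f=f_0+\tau\sum_{j\in S}g_j$, where $f_0$ is fixed, $|S|=r$, and the $g_j\sim N(0,\Sigma_j)$ are independent. Given $f$, let $Y\sim N(f,I)$. Assume $\log p\le\ell^{1.1}$, $r\le\ell$, $\tau^2\ge1/H$, and that $n$ exceeds an absolute constant.*

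*Then MFR uses $O(pn^4\log n)$ operations. With probability at least $1-9/\ell$, if $f$ is $\theta$-regular then*
$$\mathrm{MSE}(\hat f)\le\exp(3\ell^{0.95})\,n^{-\theta+1/(J+1)}.$$

### 5.1 Proof of Theorem 2

We freely use inequalities between powers of $\ell$, $R$ and $H$ that hold for large $n$. Note that $T\le\ell^{0.5}$. The first two lemmas are deterministic.

**Lemma 1.** *If the input of a pass is $(A,b)$-small, then $\operatorname{rank}P_t\le H^2A\lambda_t^{-b}$ for all $t$.*

**Proof.** Put $\psi_j=1+\log\operatorname{tr}Q_j^q$ if $\|Q_j\|>1$, and $\psi_j=0$ otherwise. Since $\operatorname{tr}Q_j\le n$, we have $0\le\psi_j\le1+q\ell$.

A unit vector $v$ added in Step 2 is orthogonal to $W$. It replaces $Q_j$ by $PQ_jP$, where $P=I-vv^T$. Jensen's inequality gives $(x^TQ_jx)^q\le x^TQ_j^qx$ for unit vectors $x$. Summing over an orthonormal eigenbasis of $PQ_jP$ in the range of $P$,
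$$\operatorname{tr}(PQ_jP)^q\le\operatorname{tr}Q_j^q-v^TQ_j^qv .$$
Hence $\psi_j$ falls by at least $v^TD_jv$. This remains true when $\|Q_j\|$ drops to one or below, because $\psi_j$ then falls by at least one.

So each addition lowers the weighted average of the $\psi_j$ by at least $v^T\bar Dv>\lambda_t^b/(HA)$. Round $t$ therefore adds at most $(1+(1+q\ell)H)A\lambda_t^{-b}$ dimensions, including those of Step 1. Summing over the rounds up to $t$ proves the lemma. ∎

The next lemma analyzes the product step. Its counting argument is a matrix form of Smolyak's construction [20].

**Lemma 2.** *Suppose that the input of pass $k$ is $(A_k,b_k)$-small. Then the next family $B$ is $(A_{k+1},b_{k+1})$-small. Suppose in addition that $f$ is $\theta$-regular and*
$$\|P_t^\perp\Sigma_jP_t^\perp\|\le H^2\sigma_t^2\qquad\text{for all }j\in S,\ 1\le t\le T. \tag{7}$$
*Then the next family is also $(A_{k+1},b_{k+1})$-accurate.*

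**Proof.** Write $A=A_k$, $b=b_k$, $G=H^4A$ and $F=(\ell G)^r$. Since $A\ge H^2$,
$$6H^{3r+1}F\le A^{10r}=A_{k+1}. \tag{8}$$
Fix $\lambda\in[1/N,1]$ and put $\eta=\lambda^{1/(b+\theta)}$. By (5), $b+\theta\ge1$, so $\eta\in[1/N,1]$. Also $\eta^{-b}=\lambda^{-b_{k+1}}$ and $\eta^\theta=\lambda^{1-b_{k+1}}$.

*Dimension.* Let $K_t$ be $N\lambda_tP_t$ restricted to the new $E$. By Lemma 1 its rank is at most $G\lambda_t^{-b}$. By the removal rule its diagonal entries are at most $G\lambda_t^{1-b}$.

The matrix $K^{\circ r}$ is a sum of $T^r$ terms $K_{t_1}\circ\dots\circ K_{t_r}$, each positive semidefinite by the Schur product theorem. Rank is submultiplicative under entrywise products. So a term with $\mu=\lambda_{t_1}\cdots\lambda_{t_r}$ has rank at most $G^r\mu^{-b}$ and trace at most $NG^r\mu^{1-b}$.

The terms with $\mu\ge\eta$ have total rank at most $F\eta^{-b}$. The sum of the other terms has trace at most $NF\eta^{1-b}$, and hence at most $F\eta^{-b}$ eigenvalues above $N\eta$. Weyl's inequality now gives
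$$\dim B(\lambda)\le2F\eta^{-b}\le A_{k+1}\lambda^{-b_{k+1}}.$$

*Accuracy.* First work on $E$ as it was before the removal. Put $P_0=0$, $P_{T+1}=I$ and $\Delta_t=P_{t+1}-P_t$. Inequality (7) also holds for $t=0$, because $\|\Sigma_j\|\le N$. Write $x=\sum_{t=0}^T\Delta_tx$ and note that $\Delta_t=P_t^\perp\Delta_t$. By Cauchy–Schwarz, for $j\in S$,
$$x^T\Sigma_jx\le(T+1)H^2\sum_{t=0}^T\sigma_t^2\|\Delta_tx\|^2 .$$
We have $\Delta_t\preceq P_{t+1}$, $\sigma_t^2=qRN\lambda_{t+1}$ and $N\lambda_{T+1}\le1$. Restricting to the new $E$ therefore gives
$$\Sigma_j\preceq(T+1)qRH^2(K+I)\preceq H^3(K+I).$$

By the Schur product theorem, entrywise products are monotone in each positive semidefinite factor. Moreover, $(K+I)^{\circ r}-K^{\circ r}$ is diagonal, with entries at most $(TG+1)^r\le F$. Thus
$$\Sigma_S\preceq H^{3r}\,(K^{\circ r}+FI).$$
With $P=P_{B(\lambda)}$, it follows that
$$\|P^\perp\Sigma_SP^\perp\|\le H^{3r}(N\eta+F)\le2H^{3r}FN\eta .$$
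Take $v$ from (6) at level $\eta$. Then
$$\|P^\perp f\|^2\le2\|P^\perp v\|^2+2N\|f-v\|_\infty^2\le4H^{3r+1}FN\eta^\theta+2HN\eta^\theta .$$
By (8), this is at most $A_{k+1}N\lambda^{1-b_{k+1}}$. ∎

**Counting.** The family $\{0\}$ is small. By Lemma 2, every family in the algorithm is small, whatever the data.

Since $\operatorname{tr}P_t=\operatorname{rank}P_t$, Lemma 1 shows that each $P_t$ causes at most $N/H^2$ removals. A stage thus postpones at most $JTN/H^2\le N/H$ observations. Consequently there are at most $2\ell^{0.1}$ stages, $\ell^{0.1}\log\ell$ passes and $\ell$ views, so the $q$ copies suffice.

Within a pass, $W$ changes at most $n$ times, and each change costs $O(pn^3)$. This proves the bound on the running time.

**The probabilistic step.** Number the rounds of the entire run by $u=1,2,\dots$. With a slight abuse of notation, write the view of round $u$ as $V_u=f+\sigma_uZ_u$. Here $Z_u$ is standard Gaussian and independent of the $g_j$ and of the past. Let $\Pi_u$ be the projection of $\mathbf R^n$ onto the orthogonal complement of $W$ in $\mathbf R^E$ when this view is drawn. Let $D_{j,u}$ be the value of $D_j$ at that time, padded with zeros.

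Since $D_{j,u}=\Pi_uD_{j,u}\Pi_u$, the algorithm uses $V_u$ only through $\Pi_uV_u$. The views in Step 3 of Figure 2 affect no later decision. Hence $\Pi_u$, $\sigma_u$ and $D_{j,u}$ are functions of the earlier projected views. For $j\in S$, define
$$\rho_{j,u}=\frac{\|\Pi_u\Sigma_j\Pi_u\|}{\sigma_u^2},\qquad\Gamma_{j,u}=H+\sum_{u'<u}\rho_{j,u'} .$$
The number $\Gamma_{j,u}$ bounds how much the algorithm has learned about $g_j$.

**Lemma 3.** *With probability at least $1-8/\ell$, both of the following hold in every round.*

*(a) $Z_u^TD_{j,u}Z_u\le\ell^2$ for all $j\le p$.*

*(b) Every $j\in S$ with $\rho_{j,u}\ge\ell^8\Gamma_{j,u}$ is promoted.*

**Proof.** (a) If $D\succeq0$ has trace at most one, convexity gives $\mathbf E\exp(Z^TDZ/4)\le\sqrt2$. So (a) fails with probability at most $\sqrt2\,p\,\ell e^{-\ell^2/4}\le1/\ell$.

(b) Fix $j\in S$ and $u$. Write $g_j=\Sigma_j^{1/2}\zeta$ with $\zeta$ standard Gaussian. Condition on the other $g_{j'}$ and on the earlier projected views.

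Each projection and variance is determined by the projected views before it. The likelihood of $\zeta$ is therefore proportional to
$$\prod_{u'<u}\exp\Big(-\frac{\|\Pi_{u'}(V_{u'}-f)\|^2}{2\sigma_{u'}^2}\Big).$$
Since $f$ is affine in $\zeta$, the conditional law of $\zeta$ is Gaussian. Its precision matrix is
$$I+\tau^2\sum_{u'<u}\sigma_{u'}^{-2}\,\Sigma_j^{1/2}\Pi_{u'}\Sigma_j^{1/2}\preceq\tau^2\Gamma_{j,u}I,$$
where we used $\tau^2H\ge1$. Thus $V_u$ is conditionally Gaussian, with covariance at least $\Sigma_j/\Gamma_{j,u}$.

Suppose that $\rho_{j,u}\ge\ell^8\Gamma_{j,u}$, an event determined by the conditioning. Put $Q=\Pi_u\Sigma_j\Pi_u$. Then $\|Q\|>1$, and Hölder's inequality gives
$$\operatorname{tr}(D_{j,u}\Sigma_j)=\frac{\operatorname{tr}Q^{q+1}}{\operatorname{tr}Q^q}\ge n^{-1/(q+1)}\|Q\|\ge\frac{\|Q\|}{e}.$$
So the conditional covariance of $D_{j,u}^{1/2}V_u$ has trace at least $\ell^8\sigma_u^2/e$.

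For a Gaussian vector $U$ with any mean and covariance $\Omega$,
$$\mathbf P(\|U\|^2\le x)\le e\,\mathbf Ee^{-\|U\|^2/x}\le e\det(I+2\Omega/x)^{-1/2}\le2\sqrt{x/\operatorname{tr}\Omega}.$$
Taking $x=4\ell^2\sigma_u^2$, the conditional probability that $j$ is not promoted is at most $7\ell^{-3}$. A union bound over at most $r\ell\le\ell^2$ pairs $(j,u)$ completes the proof. ∎

**Lemma 4.** *Assume (a) and (b). If the inputs of a pass and of all earlier passes are accurate for their parameters $(A,b)$, then (7) holds for that pass.*

**Proof.** Consider round $t$ of any of these passes. By (a) and the triangle inequality, a promoted variable has $f^TD_jf>\ell^2\sigma_t^2\ge N\lambda_t$. On the other hand, Steps 1 and 2 of the pass and the accuracy of $B$ give
$$f^T\bar Df\le\frac{\lambda_t^b}{HA}\,\|P_W^\perp f\|^2\le\frac{N\lambda_t}H .$$
The promoted variables thus carry at most a fraction $1/H$ of the weight, and the total weight at most doubles. Hence any one variable is promoted at most
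$$\frac{\log(p2^T)}{\log H}\le2\ell^{0.2}$$
times in the pass.

Fix $j\in S$. We claim that $\rho_{j,u}\le R\,\Gamma_{j,u}$ in every round. In the first round of a pass, $\|\Sigma_j\|\le N$ on $E$ gives $\rho_{j,u}\le R$. In later rounds $W$ has only grown and the variance has been divided by $R$, so $\rho_{j,u}\le R\rho_{j,u-1}$. This proves the claim.

Therefore $\Gamma_{j,u+1}/\Gamma_{j,u}\le1+R$ always. By (b), this ratio is at most $1+\ell^8$ when $j$ is not promoted. So one pass increases $\log\Gamma_{j,u}$ by at most
$$2\ell^{0.2}\log(1+R)+\ell^{0.5}\log(1+\ell^8)\le3\ell^{0.7}.$$
All the passes so far increase it by at most $3\ell^{0.8}\log\ell\le\log H$. Since $\Gamma_{j,1}=H$, we obtain $\rho_{j,u}\le\Gamma_{j,u+1}\le H^2$, which is (7). ∎

**End of the proof of Theorem 2.** Suppose that (a) and (b) hold and that $f$ is $\theta$-regular. Taking $\lambda=1$ in (6) gives $\|f\|_\infty^2\le4H$. So the family $\{0\}$ that starts each stage is $(A_0,b_0)$-accurate. Applying Lemmas 4 and 2 in turn, every family is accurate and (7) holds in every pass.

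In Step 3 of a stage, the squared bias is then at most $A_JN^{b_J}$. The projected noise has expected squared norm at most $qA_JN^{b_J}$, with no condition on $f$. Sum over the stages and apply Markov's inequality to the noise. Outside a further event of probability $1/\ell$,
$$\|\hat f-f\|^2\le\ell^3A_J\,n^{b_J}.$$
The theorem follows from (5) and $A_J\le\exp(2\ell^{0.95})$. ∎

### 5.2 Proof of Theorem 1

Since $r=\ell^{o(1)}$, we have $J\to\infty$. It remains to show that $f$ is $\theta$-regular with probability $1-o(1)$. By (4), with probability $1-o(1)$ we have $m\in\mathcal H^\alpha_{\rm mix}(L')$, where $L'=L+r\ell$. Write $m=\sum h_{\mathbf s}$ accordingly, and let $|\mathbf s|=s_1+\dots+s_r$.

For a real trigonometric polynomial $h=\sum_\omega c_\omega e_\omega$ in $x_S$, define
$$\|h\|_*^2=\sum_\omega\frac{|c_\omega|^2}{a_{\omega_1}\cdots a_{\omega_r}}.$$
By Cauchy–Schwarz, its vector $v$ of values at the design points satisfies $vv^T\preceq\|h\|_*^2\,\Sigma_S$.

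Given $\lambda\in[1/n,1]$, choose $s$ with $2^s\le\lambda^{-1/(2\alpha+1)}<2^{s+1}$, and let $h=\sum_{|\mathbf s|\le s}h_{\mathbf s}$. By Parseval's identity, each of these at most $(s+1)^r$ terms satisfies
$$\|h_{\mathbf s}\|_*^2\le(C\ell^2)^r\,2^{(2\alpha+1)|\mathbf s|}\,\|h_{\mathbf s}\|_\infty^2\le(C\ell^2)^rL'^2\,2^s .$$
Hence $\|h\|_*^2\le(C\ell)^{4r}L'^2\lambda^{\theta-1}$. For the remainder,
$$\|m-h\|_\infty\le L'(s+1)^r2^{-\alpha s}\sum_{i\ge1}(i+1)^r2^{-\alpha i}\le L'(Cr\ell)^r\lambda^{\theta/2}.$$
Both $(C\ell)^{4r}L'^2$ and $(Cr\ell)^{2r}L'^2$ are at most $H$ for large $n$. This proves (6). ∎

### 5.3 Other function classes

**Corollary 1.** *Let $p,r,\tau$ be as in Theorem 1. On every design, each of the following bounds holds with probability $1-o(1)$.*

*(i) If $m_0\in\mathcal H^\beta_{\rm iso}(L)$, $r$ is fixed and the $g_j$ have covariance $\kappa_{\beta/r,1}$, then MFR attains $\mathrm{MSE}\le n^{-2\beta/(2\beta+r)+o(1)}$.*

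*(ii) Fix $d\le r$. Let $m=m_0+\tau\sum_Ug_U(x_U)$, summed over $U\subset S$ with $1\le|U|\le d$. Here $m_0\in\mathcal H^\beta_{\rm iso}(L)$, and the $g_U$ are independent centered Gaussian processes with covariance $\kappa_{\beta,|U|}$. Then $O(p^dn^4\log n)$ operations suffice for*
$$\mathrm{MSE}\le n^{-\frac{2\beta}{r+2\beta\lceil r/d\rceil}+o(1)}.$$

*(iii) Suppose that each variable takes a bounded number of values, $m_0$ is any function bounded by $L$, and the values of the $g_j$ are independent $N(0,1)$. Then MFR attains $\mathrm{MSE}\le n^{-1+o(1)}$.*

The exponent in (i) is the minimax exponent for $m_0$ [22], but the perturbation is rougher than $m_0$. In (ii) the perturbed function stays in the isotropic class. The exponent there is at least $1-2\beta/d$ times the minimax one, however large $r$ is.

**Proof.** Part (i) follows from (2) and Theorem 1.

For (ii), run MFR with one kernel matrix for each nonempty set of at most $d$ variables, and with sparsity $r'=\lceil r/d\rceil$. Partition $S$ into $r'$ such sets. Condition on the remaining $g_U$ and absorb them into $f_0$. By (4), $m\in\mathcal H^\beta_{\rm iso}(L+2^r\ell)$ with probability $1-o(1)$.

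Truncate its expansion at $2^s\asymp\lambda^{-1/(r+2\beta r')}$. As in Section 5.2, the squared norm for the product of the $r'$ kernels is at most $\ell^{O(1)}2^{s(r+2\beta r'-2\beta)}$. The squared uniform error is at most $\ell^{O(1)}2^{-2\beta s}$. So Theorem 2 applies with $\theta=2\beta/(r+2\beta r')$.

For (iii), use the kernel $\mathbf 1\{x=x'\}$. Since $x_S$ takes at most $C^r$ values, Cauchy–Schwarz gives $ff^T\preceq C^r\|f\|_\infty^2\Sigma_S$. Also $\|f\|_\infty\le L+r\ell$ with probability $1-o(1)$. So (6) holds with $v=f$ and $\theta=1$. ∎

## 6 Prediction and Variable Selection

In this section the $X^i$ are independent draws from a distribution $P_X$ on $[0,1]^p$, independent of the perturbation and the noise.

### 6.1 Prediction

MFR returns fitted values only. To predict at new points, let $n'=\lfloor n/q^2\rfloor$ and form $q^2$ disjoint batches of $n'-1$ observations. Insert the query point $x$ into each batch at a uniformly random position $U$, with an artificial $N(0,1)$ response. Run MFR on each batch. Let $\hat m(x)$ be the median of the fitted values at $x$, clipped to $[-\ell,\ell]$. The auxiliary randomness is independent across batches and is the same for all $x$.

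**Theorem 3.** *Under the assumptions of Theorem 1 with $r$ fixed, for every $P_X$ and with probability $1-o(1)$,*
$$\int(\hat m-m)^2\,dP_X\le n^{-\frac{2\alpha}{2\alpha+1}+o(1)}.$$

**Proof.** Consider an ideal run on $n'$ genuine observations. Let $\mathcal B$ be the event that its MSE exceeds the bound $\varepsilon^2=n^{-\theta+o(1)}$ of Theorem 1. Choose $\delta\to0$ with $\delta\ge1/\ell$ and $\mathbf P(\mathcal B)\le\delta^2$. With probability $1-o(1)$, the function $m$ satisfies
$$\mathbf P(\mathcal B\mid m)\le\delta,\qquad\|m\|_\infty^2\le\tfrac12\log(1/\delta).$$
Fix such an $m$ and define
$$h(x)=\mathbf P(\mathcal B\mid X^U=x),\qquad v(x)=\mathbf E\big[(\hat f_U-f_U)^2\mathbf 1_{\mathcal B^c}\mid X^U=x\big].$$
Then $\int v\,dP_X\le\varepsilon^2$.

The function $h$ is the average of the $n'$ functions $h_i(x)=\mathbf P(\mathcal B\mid X^i=x)$. By independence and Bessel's inequality, $\sum_i\operatorname{Var}h_i\le1$, so $\operatorname{Var}h\le1/n'$. Hence $h\le2\delta$ outside a set of measure at most $1/(n'\delta^2)$.

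For $x$ outside this set, the ideal run with $X^U=x$ has squared error above $v(x)/\delta$ at $x$ with probability at most $3\delta$. The actual run differs only in having one response drawn from $N(0,1)$ in place of $N(m(x),1)$. The likelihood ratio has second moment $e^{m(x)^2}\le\delta^{-1/2}$. By Cauchy–Schwarz, the corresponding probability for the actual run is at most $\sqrt3\,\delta^{1/4}\le1/4$. By Hoeffding's inequality, it is at most $e^{-q^2/8}$ for the median. Therefore
$$\mathbf E\int(\hat m-m)^2dP_X\le\frac{\varepsilon^2}\delta+4\ell^2\Big(\frac1{n'\delta^2}+e^{-q^2/8}\Big),$$
and Markov's inequality finishes the proof. ∎

### 6.2 Variable selection

Selection needs some condition on the design, since variables may be duplicated. An upper bound on the bivariate densities is enough for screening. In the last pass of the first stage, take $t=\lfloor T/8\rfloor$ and define
$$\hat S=\{j:\|P_t^\perp\Sigma_jP_t^\perp\|\le H^2\sigma_t^2\}.$$

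**Theorem 4.** *Under the assumptions of Theorem 1, suppose that all pairs of distinct variables have joint densities bounded by a fixed constant. Then with probability $1-o(1)$, $S\subset\hat S$ and $|\hat S|\le n^{o(1)}$.*

For fixed $r$, exhaustive search within $\hat S$ thus visits only $n^{o(1)}$ models.

**Proof.** The inclusion is (7). To bound the size, let $\nu=\lfloor(H^3\lambda_t)^{-1/(2\alpha+1)}\rfloor$. Since $\lambda_t=n^{-1/8+o(1)}$, we have $\nu=n^{1/(16\alpha+8)+o(1)}\le n^{1/8}$. Lemma 1 and (5) give $\operatorname{rank}P_t\le\nu n^{o(1)}$.

Let $\phi=\sum_{|\omega|<\nu}(1-|\omega|/\nu)e_\omega$ be the Fejér kernel. It satisfies $0\le\phi\le\phi(0)=\nu$ and $\int_{-1}^1\phi=2$. Let $\Phi_j$ have entries $\phi(X_j^i-X_j^{i'})/n$ for $i,i'\in E$. This matrix is positive semidefinite, with rank at most $2\nu$ and trace $\nu|E|/n\ge3\nu/4$.

Comparing Fourier coefficients gives $\Phi_j\preceq C\ell^2\nu^{2\alpha+1}\Sigma_j/n$. So for $j\in\hat S$ we have $\|P_t^\perp\Phi_jP_t^\perp\|\le C\ell^2q/H\le1/8$, and hence
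$$\operatorname{tr}(P_t\Phi_j)\ge\nu/2 .$$

The entries of $\Phi_j$ are nonnegative, so $\operatorname{tr}(\Phi_j\Phi_{j'})$ only increases if $E$ is replaced by all observations. It is then at most $\nu^2/n$ plus a $U$-statistic whose kernel lies in $[0,\nu^2]$. By the density bound, the mean of this statistic is at most $C$ for $j\ne j'$, and at most $C\nu$ for $j=j'$. By Hoeffding's inequality for $U$-statistics, it exceeds its mean by one with probability at most $e^{-\sqrt n/2}$.

Take a union bound over all pairs. Then Cauchy–Schwarz gives
$$\Big(\frac{|\hat S|\,\nu}2\Big)^2\le\Big(\operatorname{tr}\Big[P_t\sum_{j\in\hat S}\Phi_j\Big]\Big)^2\le C\operatorname{rank}P_t\,\big(|\hat S|\nu+|\hat S|^2\big).$$
Since $\operatorname{rank}P_t=o(\nu^2)$, this yields $|\hat S|\le C\operatorname{rank}P_t/\nu\le n^{o(1)}$. ∎

## 7 Conclusions and Discussions

We presented a forward algorithm for sparse regression with interactions of all orders. Once the main effects are slightly random, it reaches the minimax exponent for mixed Hölder classes on every design, in time linear in the number of variables. In this smoothed sense, the goal that motivated GFR can be met without additivity, eigenvalue conditions or a search over subsets.

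The results concern MFR and give no new guarantee for AFR or GFR themselves. They are asymptotic, the $o(1)$ terms decay slowly, and we make no claim about practical sample sizes. The fitted function need not depend on only $r$ variables. The algorithm needs $r$, the smoothness and the noise variance, and our classes are of Hölder type rather than the $L_2$-Sobolev balls of [16].

Two questions remain open. The first is whether the factor $n^{o(1)}$ can be reduced to a power of $\log n$. The second is whether the exact isotropic exponent can be reached in fixed polynomial time when the perturbation is as smooth as the function.

## References

[1] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *COLT*, 2022.

[2] F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

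[3] A. Barron, A. Cohen, W. Dahmen, and R. DeVore. Approximation and learning by greedy algorithms. *The Annals of Statistics*, 36, 2008.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[5] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

[6] G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[7] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

[8] L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40, 2012.

[9] D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

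[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[12] A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

[13] J. Lafferty and L. Wasserman. Rodeo: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 2008.

[14] Y. Lin. Tensor product space ANOVA models. *The Annals of Statistics*, 28, 2000.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[16] H. Liu and X. Chen. Nonparametric greedy algorithms for the sparse learning problem. In *Advances in Neural Information Processing Systems 22*, 2009.

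[17] L. Meier, S. van de Geer, and P. Bühlmann. High-dimensional additive modeling. *The Annals of Statistics*, 37, 2009.

[18] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.

[19] G. Raskutti, M. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13, 2012.

[20] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4, 1963.

[21] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[22] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10, 1982.

[23] Y. Yang and S. Tokdar. Minimax-optimal nonparametric regression in high dimensions. *The Annals of Statistics*, 43, 2015.

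[24] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.
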